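# CLOSURE UNDER CONJUNCTION CHARACTERIZES THE PARI-MUTUEL AND LINEAR-VACUOUS MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neighbourhood model replaces a precise probability by a credal set around it. We consider all such models that are defined on every finite space and commute with marginalization, apart from the precise and the vacuous ones. We prove that the intersection of two of them, around arbitrary positive centres, is always empty or a neighbourhood of some kind if and only if both are pari-mutuel or both are linear-vacuous. This is a case of a theorem on convex penalties, where the only further solutions are the multiples of a common power divergence. No smoothness or additive form is assumed. We deduce that, within this class, only those two families admit smallest outer approximations, and we determine the law-invariant convex risk measures for which agents with different beliefs always share risk like a single agent with one belief. We also show that, in the same class, only the linear-vacuous model is closed under mixtures, and none is closed under disjunction or factorizing products.

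**Keywords:** Pari-mutuel model, linear-vacuous model, credal sets, information fusion, risk sharing.

## 1. Introduction

The *pari-mutuel model* (PMM) turns a probability $P$ and a loading $\delta>0$ into the set of probabilities $Q\le(1+\delta)P$. It is one of many ways of building a credal set around an estimate [20]. Others are the *linear-vacuous* model (LV), given by $Q\ge(1-\delta)P$, the constant odds ratio model, and the balls of the total variation or of an $f$-divergence.

Montes, Miranda and Destercke [15] showed that the PMM behaves unusually well when information is processed. Its marginals are PMMs, the conjunction of two PMMs with different centres is empty or again a PMM, and credal sets have a best outer approximation by a PMM (see also [17]). They also noted that it is not closed under disjunction or independent products. Such questions have since been examined for one model after another [6, 14, 16], with the aim of deciding which neighbourhood should be used. The PMM and the LV model stand out repeatedly, for instance among the nearly-linear models that are probability intervals [4]. A comparison of examples, however, cannot tell us whether some model not yet considered does as well, or better.

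Here we settle this for all models at once. We only ask that a model be defined around every positive probability on every finite space, that it be closed and convex, and that it commute with marginalization. We also allow graded models, which attach a convex penalty to each probability, as in variational preferences [13]. The precise and vacuous models are called trivial. After the preliminaries of Section 2, the paper is organized as follows:

- Section 3 lists three classes of models that are closed under conjunction: the PMMs, the LV models, and the multiples of a power divergence of fixed order. It also isolates a weak necessary condition for closure.
- Sections 4 and 5 prove the main result, Theorem 1: there are no other non-trivial solutions. This holds even if the two models are different and their conjunction is allowed to be of a third kind, chosen anew for each pair of centres.
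- Section 6 applies the theorem to outer approximations and to risk sharing.
- Section 7 solves the corresponding problems for mixtures, disjunctions and products of non-trivial neighbourhood models. The LV model is the only solution of the first, and the other two have none.

That the three classes are closed is known or elementary: see [15] for the PMM, [6] for the LV model, [7] for the risk measure associated with the PMM, and [1] for the link between power divergences and power means. What is new is the converse. The closest converse results that we know of concern other settings. Wasserman [22] characterized density ratio classes by invariance under updating and marginalization. Wilson [23] studied when a group of expected utility maximizers with different beliefs has a probability of its own, and was led to utilities with hyperbolic absolute risk aversion (HARA). Our Corollary 3 is a counterpart of his theory for convex risk measures, in which no expected utility form is assumed. For these, Liebrich [12] observes that law invariance is in general lost when beliefs differ; we determine when it never is. The characterizations of Expected Shortfall and of optimized certainty equivalents in [3, 21] use axioms on a single agent and are of a different nature.

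## 2. Preliminary concepts

### 2.1. Convex functions of probabilities

Let $\mathbb P(\mathcal X)$ be the set of probabilities on a finite set $\mathcal X$. We write $Q(x)$ for $Q(\{x\})$, and call $Q$ *positive* if $Q(x)>0$ for all $x$. A *credal set* is a non-empty closed convex subset of $\mathbb P(\mathcal X)$. A *gamble* is a function $f:\mathcal X\to\mathbb R$, and $\langle f,Q\rangle=\sum_xf(x)Q(x)$. The image of $Q$ under a map $\phi$ is denoted by $\phi Q$, and its image under a Markov kernel $\kappa$ by $Q\kappa$.

A convex function $G$ on $\mathbb P(\mathcal X)$ is extended by $+\infty$ to the affine hull of this simplex, and interiors refer to that hull. The *domain* of $G$ is the set where it is finite. For $Q$ in the domain, $\partial G(Q)$ is the set of *subgradients*, that is, gambles $\xi$ with $G(R)\ge G(Q)+\langle\xi,R-Q\rangle$ for all $R$. Adding a constant to a subgradient gives another one.

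We shall use the *chain rule* [19, Thm. 23.9]: if the range of an affine map $L$ meets the interior of the domain of $G$, then the subgradients of $G\circ L$ at $R$ are exactly those of $G$ at $L(R)$, composed with the linear part of $L$.

**Lemma 1.** *Let $G$ be convex and lower semicontinuous, let $Q$ be interior to its domain, and let $G(Q')>G(Q)$. Then some subgradient $\xi$ of $G$, at some point of the segment $[Q,Q']$, satisfies $\langle\xi,Q'-Q\rangle>0$.*

*Proof.* Put $\chi(t)=G(Q+t(Q'-Q))$ and take $c>0$ with $\chi(0)+c<\chi(1)$. The function $\chi(t)-ct$ attains its minimum over $[0,1]$ at some $t^*<1$. If $t^*>0$, then $c\in\partial\chi(t^*)$. If $t^*=0$, the right derivative of $\chi$ at $0$ is a finite subgradient that is at least $c$. Now apply the chain rule. □

### 2.2. Neighbourhood and penalty models

**Definition 1.** A *penalty model* $d$ assigns to every finite $\mathcal X$ and every positive $P\in\mathbb P(\mathcal X)$ a convex, lower semicontinuous function $d(\cdot,P):\mathbb P(\mathcal X)\to[0,\infty]$ with minimum $0$, in such a way that
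$$d(R,\phi P)=\min\{d(Q,P):\phi Q=R\}\tag{1}$$
for every surjection $\phi$ between finite sets. If $d$ takes only the values $0$ and $\infty$, we call it a *neighbourhood model* and identify it with the credal sets $\mathcal M(P)=\{Q:d(Q,P)=0\}$. Any set of this form is called a *neighbourhood*.

For a neighbourhood model, Eq. (1) says that the marginal of the neighbourhood is the neighbourhood of the marginal. The *precise* model is $\mathcal M(P)=\{P\}$ and the *vacuous* one is $\mathcal M(P)=\mathbb P(\mathcal X)$. All other penalty models are *non-trivial*.

The next lemma is known in the language of risk measures [11]. We include a short proof.

**Lemma 2.** *In Definition 1, Eq. (1) is equivalent to*
$$d(Q\kappa,P\kappa)\le d(Q,P)\quad\text{for every kernel }\kappa\text{ with }P\kappa\text{ positive}.\tag{2}$$
*Moreover, $d(Q,P)=d(\phi Q,\phi P)$ whenever $Q/P$ is constant on the fibres of $\phi$.*

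*Proof.* Assume (2). Conditioning $P$ on the fibres of $\phi$ gives a kernel that sends $\phi P$ to $P$, and sends any $R$ to the unique $Q$ with $\phi Q=R$ and $Q/P$ constant on the fibres. This yields (1) and the last assertion.

Conversely, assume (1) and define
$$\rho^P(f)=\max_Q\{\langle f,Q\rangle-d(Q,P)\},\quad\text{so that}\quad d(Q,P)=\sup_f\{\langle f,Q\rangle-\rho^P(f)\}.\tag{3}$$
By (1), $\rho^P(f)$ depends only on the distribution of $f$ under $P$. It therefore defines a convex functional on the step functions on $[0,1)$, which is Lipschitz for the supremum norm.

Rotate a step function cyclically inside an interval $J$, by the multiples of $|J|/N$. This preserves its distribution, and as $N\to\infty$ the average of the rotations converges uniformly on $J$ to its mean over $J$. Hence taking conditional expectations does not increase $\rho^P$. Applying this on the support of the joint probability $P(x)\kappa(x,y)$ gives $\rho^P(\kappa f)\le\rho^{P\kappa}(f)$, and (2) follows from (3). □

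Thus the models mentioned in the introduction all fall under Definition 1, as do all $f$-divergences. Models that depend on an order or a metric on $\mathcal X$ do not.

For $\gamma\in\mathbb R$, the *power divergence* of order $\gamma$ is
$$D_\gamma(Q,P)=\sum_xP(x)\,\varphi_\gamma\!\left(\frac{Q(x)}{P(x)}\right),\qquad\varphi_\gamma(1)=\varphi_\gamma'(1)=0,\quad\varphi_\gamma''(t)=t^{\gamma-2},$$
with $\varphi_\gamma(0)$ defined as a limit. The orders $1$ and $0$ give the two Kullback–Leibler divergences. For the other orders,
$$1+\gamma(\gamma-1)D_\gamma(Q,P)=\sum_xQ(x)^\gamma P(x)^{1-\gamma}.$$
At a positive $Q$, the gradient of $D_\gamma(\cdot,P)$ is $\psi_\gamma\circ s$, where
$$s=\log(Q/P),\qquad\psi_\gamma(t)=\varphi_\gamma'(e^t)=\int_0^te^{(\gamma-1)u}\,du.$$
We complete the scale with
$$D_{\infty}(Q,P)=\max_x\frac{Q(x)}{P(x)}-1,\qquad D_{-\infty}(Q,P)=1-\min_x\frac{Q(x)}{P(x)}.$$
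The PMM is $\{D_\infty\le\delta\}$ with $\delta>0$, and the LV model is $\{D_{-\infty}\le\delta\}$ with $0<\delta<1$.

We write $Q_{[\theta]}=P+\theta(Q-P)$ when the centre $P$ is clear. A *supporting triple* of $d$ is a triple $(Q,P,\xi)$ with $Q,P$ positive and $\xi$ a subgradient of $d(\cdot,P)$ at $Q$. Given such a triple, $s$ always denotes $\log(Q/P)$.

**Lemma 3.** *Let $d$ be a non-trivial penalty model.*

(a) *$d(P,P)=0$, and $P$ is interior to the domain of $d(\cdot,P)$. Hence $d(Q_{[\theta]},P)\uparrow d(Q,P)$ as $\theta\uparrow1$, and if $d(Q,P)<\infty$ then $Q_{[\theta]}$ is interior to the domain for $0\le\theta<1$.*

(b) *In every supporting triple, $s(x)<s(x')$ implies $\xi(x)\le\xi(x')$.*

(c) *There is a supporting triple in which $\xi$ is not constant and $s$ takes at least three values.*

*Proof.* (a) The equality follows from (2), starting from a one-point space. Since $d$ is not precise, there are $Q_0\ne P_0$ with $d(Q_0,P_0)<\infty$. Choose $f$ with $\langle f,P_0\rangle=0$ and $\langle f,Q_0\rangle=1$. For $Q$ near $P$, the formula $\kappa(y,x)=P(x)+f(y)(Q(x)-P(x))$ defines a kernel that sends $(Q_0,P_0)$ to $(Q,P)$. So $d(Q,P)<\infty$. The rest follows from convexity and lower semicontinuity.

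(b) Redistributing the mass of $\{x,x'\}$ in proportion to $P$ is a kernel that fixes $P$, so it does not increase $d(\cdot,P)$. It moves mass from $x'$ to $x$, and the subgradient inequality gives the claim.

(c) Since $d$ is not vacuous, $d(Q,P)>0$ for some pair. Splitting points, we may assume that $|\mathcal X|\ge3$. By lower semicontinuity, we may assume that $Q$ is positive and $Q/P$ is injective. Apply Lemma 1 to the segment $[Q_{[\theta]},Q]$, with $\theta>0$ small. □

## 3. Conjunction of two models

The *conjunction* of $d_1$ and $d_2$ at the positive centres $P_1,P_2\in\mathbb P(\mathcal X)$ is
$$F=d_1(\cdot,P_1)+d_2(\cdot,P_2).\tag{4}$$
For neighbourhood models, it represents the intersection $\mathcal M_1(P_1)\cap\mathcal M_2(P_2)$.

### 3.1. Three closed classes

Consider the following conditions:

- **(C1)** $d_1$ and $d_2$ are PMMs.
- **(C2)** $d_1$ and $d_2$ are LV models.
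- **(C3)** $d_1=c_1D_\gamma$ and $d_2=c_2D_\gamma$, for some $\gamma\in\mathbb R$ and $c_1,c_2>0$.

**Proposition 1.** *Under any of (C1)–(C3), either $F\equiv\infty$, or $F=c+d_3(\cdot,P_3)$ for a constant $c$, a positive $P_3$ and a model $d_3$ that is precise or of the same class.*

*Proof.* Under (C1), the intersection is $\{Q\le m\}$ with $m=\min_i(1+\delta_i)P_i$. It is empty if $m$ has total mass less than $1$. Otherwise, write $m=(1+\delta_3)P_3$. Under (C2), argue in the same way with $\{Q\ge\max_i(1-\delta_i)P_i\}$.

Under (C3) with $\gamma\ne1$, define $c_3$ and $P_3$ by $c_3P_3^{1-\gamma}=c_1P_1^{1-\gamma}+c_2P_2^{1-\gamma}$. For $\gamma=1$, take $c_3=c_1+c_2$ and $P_3\propto P_1^{c_1/c_3}P_2^{c_2/c_3}$. In both cases $F-c_3D_\gamma(\cdot,P_3)$ is constant. □

### 3.2. A necessary condition

Given distinct $a,a'\in\mathcal X$ and $r\in[0,1]$, let $Q^{(r)}$ be obtained from $Q$ by sharing the mass $Q(\{a,a'\})$ between $a$ and $a'$ in the proportions $r$ and $1-r$.

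**Definition 2.** A function $F$ on $\mathbb P(\mathcal X)$ has *stable odds* if for all distinct $a,a'$ there is $r\in[0,1]$ such that $F(Q^{(r)})\le F(Q)$ for every $Q$. Two penalty models are *compatible* if each of their conjunctions that is finite at some positive probability has stable odds.

By (2), every function $c+d_3(\cdot,P_3)$ has stable odds, with $r=P_3(a)/P_3(\{a,a'\})$.

**Example 1.** Take the total variation balls of radius $0.2$ around $(0.35,0.15,0.35,0.15)$ and $(0.15,0.35,0.15,0.35)$. The centres are at distance $0.4$, and the intersection is
$$\{Q\in\mathbb P(\mathcal X):0.15\le Q\le0.35,\ Q(x_1)+Q(x_3)=0.5\}.$$
Every transfer of mass between $x_1$ and $x_2$ leaves this set. So stable odds would force $Q(x_1)/Q(x_2)$ to be constant on it, which is false. The intersection is therefore not a neighbourhood for any model. ♦

**Lemma 4.** *Let $F$ be convex with stable odds, let $Q,Q'$ be positive, and let $\xi\in\partial F(Q)$ and $\xi'\in\partial F(Q')$. If $\xi(a)>\xi(a')$ and $\xi'(a)<\xi'(a')$, then*
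$$Q(a)/Q(a')\ge Q'(a)/Q'(a').$$

*Proof.* We have $\langle\xi,Q^{(r)}-Q\rangle\le F(Q^{(r)})-F(Q)\le0$, whence $r\le Q(a)/Q(\{a,a'\})$. In the same way, $r\ge Q'(a)/Q'(\{a,a'\})$. □

## 4. Subgradients of compatible models

Our strategy is to measure how a subgradient depends on the likelihood ratio, by adding points of very small mass. Compatibility then becomes a functional inequality, which we solve. In this section all models are non-trivial.

### 4.1. Profiles

**Definition 3.** A non-decreasing function $g$ on a bounded non-degenerate interval $I$ is a *profile* of $d$ if the following holds for every finite $S\subset I$. The vector $(g(t))_{t\in S}$ is a limit of vectors $(\xi(x_t))_{t\in S}$, where $(Q,P,\xi)$ is a supporting triple of $d$ on some finite space, and the points $x_t$ are such that $s(x_t)-t$ does not depend on $t\in S$.

Every subgradient can be interpolated by a profile, even at the boundary of the domain.

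**Lemma 5.** *Let $(Q,P,\xi)$ be a supporting triple of $d$ with $Q\ne P$, and put $\alpha=\min s$ and $\beta=\max s$. Let $x_0$ satisfy $s(x_0)\in\{\alpha,\beta\}$. Then $d$ has a profile $g$ on $(\alpha,\beta)\cup\{s(x_0)\}$ such that $g(s(x_0))=\xi(x_0)$ and, for all $x\in\mathcal X$ and $t\in(\alpha,\beta)$,*
$$t<s(x)\Rightarrow g(t)\le\xi(x),\qquad t>s(x)\Rightarrow g(t)\ge\xi(x).\tag{5}$$

*Proof.* Each requirement on $g$ is a closed condition on finitely many of its values, and (5) confines these values to $[\min\xi,\max\xi]$. By Tychonoff's theorem, it suffices to meet the requirements on $S\cup\{s(x_0)\}$ for each finite $S\subset(\alpha,\beta)$. Fix $S$, and points $x^-,x^+$ with $s(x^-)=\alpha$ and $s(x^+)=\beta$.

*Adding points.* For $R\in\mathbb P(\mathcal X)$, define probabilities $\pi$ and $\pi_R$ on $S\cup\{*\}$ by
$$\pi(t)=\eta,\qquad\pi_R(t)=\eta\,e^tR(x_0)/Q(x_0)\qquad(t\in S),$$
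with the remaining mass at $*$. Fix $\eta>0$ so small that this remaining mass is always positive, that $\eta|S|\le P(x^\pm)$, and that $e^\alpha<\pi_Q(*)/\pi(*)<e^\beta$. This is possible because $\alpha<0<\beta$. On the disjoint union of $\mathcal X$ and $S\cup\{*\}$, put
$$P_\varepsilon=(1-\varepsilon)P+\varepsilon\pi,\qquad L_\varepsilon(R)=(1-\varepsilon)R+\varepsilon\pi_R.$$
The map $L_\varepsilon$ is affine, so $G_\varepsilon(R)=d(L_\varepsilon(R),P_\varepsilon)$ is convex.

For $R$ near $Q$ there are numbers $c_t\in[0,1]$ with
$$\frac{\pi_R(t)}{\eta}=c_t\frac{R(x^+)}{P(x^+)}+(1-c_t)\frac{R(x^-)}{P(x^-)}.$$
Let $\kappa_R$ be the following kernel. With probability $1-\varepsilon$ it leaves a point unchanged. Otherwise it sends $x^+$ to $t$ with probability $\eta c_t/P(x^+)$, sends $x^-$ to $t$ with probability $\eta(1-c_t)/P(x^-)$, and sends all that remains to $*$. Then $R\kappa_R=L_\varepsilon(R)$ and $P\kappa_R=P_\varepsilon$. In particular, $G_\varepsilon(Q)\le d(Q,P)$.

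Taking $R=Q_{[\theta]}$ with $\theta<1$ close to $1$ gives $L_\varepsilon(R)=\theta\,Q\kappa_R+(1-\theta)P_\varepsilon$. By (2) and Lemma 3(a), this point is interior to the domain of $d(\cdot,P_\varepsilon)$. So the chain rule applies to $G_\varepsilon$.

*Choosing a subgradient.* Apply (2) to the kernel that fixes the points of $\mathcal X$ and replaces each new point by a draw from $P$. For every $R$ we obtain
$$G_\varepsilon(R)\ge d((1-\varepsilon)R+\varepsilon P,P)\ge G_\varepsilon(Q)+\langle\xi,R-Q\rangle-2\varepsilon\|\xi\|_\infty.$$
Hence the minimizer $R_\varepsilon$ of $G_\varepsilon(R)-\langle\xi,R\rangle+\|R-Q\|_2^2$ satisfies $\|R_\varepsilon-Q\|_2^2\le2\varepsilon\|\xi\|_\infty$. Moreover, $\xi-2(R_\varepsilon-Q)\in\partial G_\varepsilon(R_\varepsilon)$. For small $\varepsilon$, the chain rule gives a supporting triple $(L_\varepsilon(R_\varepsilon),P_\varepsilon,\zeta_\varepsilon)$ such that, for all $x\in\mathcal X$,
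$$(1-\varepsilon)\zeta_\varepsilon(x)+\mathbf 1_{\{x=x_0\}}\frac{\varepsilon\eta}{Q(x_0)}\sum_{t\in S}e^t\big(\zeta_\varepsilon(t)-\zeta_\varepsilon(*)\big)=\xi(x)-2\big(R_\varepsilon(x)-Q(x)\big).\tag{6}$$

*Passing to the limit.* As $\varepsilon\to0$, the log-likelihood ratio of this triple tends to $s(x)$ at $x\in\mathcal X$, to $t$ at $t\in S$, and to a point of $(\alpha,\beta)$ at $*$. By Lemma 3(b), the values of $\zeta_\varepsilon$ at the new points eventually lie between $\zeta_\varepsilon(x^-)$ and $\zeta_\varepsilon(x^+)$. Then (6) shows that $\zeta_\varepsilon$ is bounded and tends to $\xi$ on $\mathcal X$.

Let $g(t)$ be the limit of $\zeta_\varepsilon(t)$ along a subsequence, and let $g(s(x_0))=\xi(x_0)$. Lemma 3(b) gives (5) and the monotonicity of $g$. Finally, the log-likelihood ratios at $t\in S$ and at $x_0$ are exactly $t+\sigma_\varepsilon$ and $s(x_0)+\sigma_\varepsilon$, with $\sigma_\varepsilon=\log(R_\varepsilon(x_0)/Q(x_0))$. This is what Definition 3 requires. □

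### 4.2. A functional inequality

**Lemma 6.** *Let $g_1,g_2$ be profiles of compatible models $d_1,d_2$. If $\mu<\lambda$, then*
$$g_1(u')-g_1(u)>g_2(v')-g_2(v)\ \Longrightarrow\ g_1(u'+\lambda)-g_1(u+\mu)\ge g_2(v'+\mu)-g_2(v+\lambda)\tag{7}$$
*whenever all terms are defined. The same holds with $g_1$ and $g_2$ exchanged.*

*Proof.* Suppose that (7) fails. This amounts to two strict inequalities, which persist under the approximation in Definition 3. So there are supporting triples $(Q_i,R_i,\xi_i)$ of $d_i$ on spaces $\mathcal X_i$, with $s_i=\log(Q_i/R_i)$, and points $z,z',w,w'\in\mathcal X_1\times\mathcal X_2$, corresponding to $(u',v)$, $(u,v')$, $(u'+\lambda,v+\lambda)$ and $(u+\mu,v'+\mu)$, such that
$$s_i(w_i)=s_i(z_i)+\lambda,\qquad s_i(w_i')=s_i(z_i')+\mu,\qquad U(z)>U(z'),\qquad U(w)<U(w'),$$
where $U(x_1,x_2)=\xi_1(x_1)+\xi_2(x_2)$.

Let $\mathcal X$ consist of $\mathcal X_1\times\mathcal X_2$ and four new points $a,a',b,b'$. Let $\phi=(\phi_1,\phi_2):\mathcal X\to\mathcal X_1\times\mathcal X_2$ be the identity on the old points, and send the new ones to $z,z',w,w'$, respectively. For small $\varepsilon$ there is a positive $Q$ with $\phi Q=Q_1\times Q_2$ and
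$$Q(a)=Q(a')=\varepsilon,\qquad Q(b)=\varepsilon e^\lambda,\qquad Q(b')=\varepsilon e^\mu.$$
Define $P_i=Q\,e^{-s_i\circ\phi_i}$. Then $\phi_iP_i=R_i$, so $P_i$ is a probability. Lemma 2 gives $d_i(Q,P_i)=d_i(Q_i,R_i)$, and $d_i(R,P_i)\ge d_i(\phi_iR,R_i)$ for every $R$. Hence $\xi_i\circ\phi_i$ is a subgradient of $d_i(\cdot,P_i)$ at $Q$, and $\xi=U\circ\phi$ is a subgradient of the conjunction $F$ at $Q$.

By construction, $P_i(a)=P_i(b)$ and $P_i(a')=P_i(b')$ for both $i$. The permutation $\tau$ that exchanges $a$ with $b$ and $a'$ with $b'$ therefore preserves $F$, and so $\xi\circ\tau\in\partial F(Q\circ\tau)$. Now $\xi(a)>\xi(a')$, whereas $\xi(\tau a)<\xi(\tau a')$. Lemma 4 gives $1\ge e^{\lambda-\mu}$, a contradiction. □

We say that a non-constant, non-decreasing function $g$ on an interval $I$ has

- *type* $\gamma\in\mathbb R$ if $g=c\psi_\gamma+c'$ with $c>0$;
- *type* $\infty$ if $I$ has a maximum and $g$ is constant on the rest of $I$;
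- *type* $-\infty$ if $I$ has a minimum and $g$ is constant on the rest of $I$.

A function has at most one type. The last step of the next proof is the classical argument for homogeneous means [9, Thm. 84].

**Lemma 7.** *Let $g_1,g_2$ be non-constant, non-decreasing functions on bounded intervals $I_1,I_2$, satisfying (7) in both orders. Then they have a common type.*

*Proof.* *Case 1: one of them, say $g_1$, is discontinuous at some $u_0\in I_1$.* There is $j>0$ such that $g_1(u')-g_1(u)\ge j$ for points $u\le u_0\le u'$ of $I_1$ arbitrarily close to $u_0$.

Suppose that $u_0<\sup I_1$, and take $v_0\in I_2$ with $v_0>\inf I_2$. Choose $\nu>0$ so that $u_0+\nu$ and $v_0-\nu$ are interior continuity points of $g_1$ and $g_2$, respectively. Let $w\le v_0\le w'$ be points of $I_2$ close to $v_0$, and let $\mu<\nu<\lambda$ be close to $\nu$. Then $g_2(w'-\mu)-g_2(w-\lambda)<j$, so (7) gives
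$$g_2(w')-g_2(w)\le g_1(u'+\lambda)-g_1(u+\mu).$$
The right side tends to $0$ as $u,u'\to u_0$ and $\lambda,\mu\to\nu$. Thus $g_2$ is locally constant, and hence constant, on $I_2\setminus\{\inf I_2\}$.

If $u_0>\inf I_1$, the same argument with $\nu<0$ shows that $g_2$ is constant on $I_2\setminus\{\sup I_2\}$. Since $g_2$ is not constant, it has type $\infty$ or $-\infty$, and so it jumps at that endpoint. Exchanging the roles of the functions shows that $g_1$ has the same type.

*Case 2: both are continuous.* We work in the interiors of $I_1$ and $I_2$. Letting $\lambda,\mu\to\nu$ in (7) gives
$$g_1(u')-g_1(u)>g_2(v')-g_2(v)\ \Longrightarrow\ g_1(u'+\nu)-g_1(u+\nu)\ge g_2(v'+\nu)-g_2(v+\nu).\tag{8}$$
There is an interior point $u_0$ near which $g_1$ is not constant. Suppose that $g_2$ is constant on some $[v,v']$ with $v<v'$. Letting $u\uparrow u_0$ and $u'\downarrow u_0$ in (8) shows that $g_2$ is constant on every translate $[v+\nu,v'+\nu]$ in the interior of $I_2$ with $|\nu|$ less than the distance from $u_0$ to the ends of $I_1$. Iterating, $g_2$ is constant, a contradiction. So $g_2$ is strictly increasing, and by symmetry so is $g_1$.

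By slightly increasing $u'$ and passing to the limit, we see that (8) also holds when its hypothesis is an equality. By symmetry, equal increments of $g_1$ and $g_2$ therefore remain equal after translation by $\nu$.

For small $|\nu|$, define $T_i$ by $T_i(g_i(t))=g_i(t+\nu)$. We have shown that $T_1(y+h)-T_1(y)=T_2(z+h)-T_2(z)$ whenever both sides are defined. So the small increments of the continuous functions $T_i$ do not depend on the base point, and both are affine with the same slope $k(\nu)>0$. That is,
$$g_i(t'+\nu)-g_i(t+\nu)=k(\nu)\big(g_i(t')-g_i(t)\big).$$
Near $0$, the function $k$ is continuous and satisfies $k(\nu+\nu')=k(\nu)k(\nu')$. Hence $k(\nu)=e^{(\gamma-1)\nu}$ for some real $\gamma$. A monotone function is differentiable somewhere, so the last display shows that $g_i$ is differentiable everywhere, with $g_i'(t)=c_ie^{(\gamma-1)t}$. Both functions have type $\gamma$. □

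### 4.3. The shape of the subgradients

**Proposition 2.** *If $d_1,d_2$ are compatible, there is $\gamma\in[-\infty,\infty]$ with the following property. In every supporting triple $(Q,P,\xi)$ of $d_1$ or $d_2$ with $Q\ne P$, the gamble $\xi$ is, up to an additive constant, a non-negative multiple of a subgradient of $D_\gamma(\cdot,P)$ at $Q$.*

*Proof.* Given such a triple, Lemma 3(b) provides points $x^+$ and $x^-$ with
$$s(x^+)=\beta,\quad\xi(x^+)=\max\xi,\qquad s(x^-)=\alpha,\quad\xi(x^-)=\min\xi.$$
Let $g^+$ on $(\alpha,\beta]$ and $g^-$ on $[\alpha,\beta)$ be the profiles that Lemma 5 gives for $x_0=x^+$ and $x_0=x^-$.

If both are constant, (5) yields $\xi=\max\xi$ on $\{s>\alpha\}$ and $\xi=\min\xi$ on $\{s<\beta\}$. This is impossible for the triple of Lemma 3(c). So each model has a non-constant profile. By Lemmas 6 and 7, all non-constant profiles of the two models have one common type $\gamma$.

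Now take an arbitrary triple with $Q\ne P$. If $\gamma=\infty$, then $g^-$ is constant, because its interval has no maximum. By (5), the non-negative gamble $\xi-\min\xi$ vanishes outside $\{s=\beta\}$. It is thus a non-negative combination of the gambles $\mathbf 1_{\{x\}}/P(x)$ with $s(x)=\beta$, which are subgradients of $D_\infty(\cdot,P)$. The case $\gamma=-\infty$ is symmetric.

If $\gamma$ is finite, both $g^+$ and $g^-$ are affine functions of $\psi_\gamma$, and we extend them to $[\alpha,\beta]$. By (5) and continuity,
$$\xi=g^+\circ s\ \text{ on }\{s>\alpha\},\qquad\xi=g^-\circ s\ \text{ on }\{s<\beta\},$$
and $g^+\ge g^-$ at both $\alpha$ and $\beta$. If $s$ takes a value in $(\alpha,\beta)$, then $g^+-g^-$ vanishes there, and hence everywhere. Otherwise $\xi$ is a non-decreasing function of the two-valued gamble $s$. In both cases $\xi=c\,\psi_\gamma\circ s+c'$ with $c\ge0$. □

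## 5. Characterization of the models closed under conjunction

### 5.1. Reduction to a function of one variable

Let $[0,\overline D)$ be the range of $D_\gamma$ over all pairs of positive probabilities on finite spaces.

**Proposition 3.** *Let $d$ be a non-trivial penalty model whose supporting triples satisfy the conclusion of Proposition 2. Then there is a non-decreasing $\Phi:[0,\overline D)\to[0,\infty]$ such that $d(Q,P)=\Phi(D_\gamma(Q,P))$ for all positive $Q,P$, on every finite space.*

*Proof.* We show that, for positive pairs on possibly different spaces,
$$D_\gamma(Q',P')<D_\gamma(Q,P)\ \Longrightarrow\ d(Q',P')\le d(Q,P).\tag{9}$$
This suffices: by Lemma 3(a), applying (9) to $Q'_{[\theta]}$ and letting $\theta\uparrow1$ extends it to the case of equality. We may assume that $Q'\ne P'$ and $d(Q,P)<\infty$.

Put $k=\gamma(\gamma-1)$ for finite $\gamma$, and $k=\pm1$ for $\gamma=\pm\infty$. Let $\Lambda=k^{-1}\log(1+kD_\gamma)$, with $\Lambda=D_\gamma$ if $k=0$. Then $\Lambda$ is an increasing smooth function of $D_\gamma$, and it is additive over products. The functions $u(\theta)=\Lambda(Q_{[\theta]},P)$ and $v(\theta)=\Lambda(Q'_{[\theta]},P')$ vanish at $0$ and are smooth with positive derivative on a neighbourhood of $(0,1]$.

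Choose $\theta_0<1$ with $u(\theta_0)>v(1)$, and a small $\varepsilon>0$. Let $(u(\theta),v(\theta'))$ move at constant velocity from $(u(\theta_0),v(\varepsilon))$ to $(u(\varepsilon),v(1))$. Then $Q_{[\theta]}\times Q'_{[\theta']}$ describes a smooth path $R(t)$, $0\le t\le1$, of positive probabilities different from $\widehat P=P\times P'$. Along it, $D_\gamma(R(t),\widehat P)$ has a negative derivative. Therefore $\langle\zeta,\dot R(t)\rangle<0$ for every subgradient $\zeta$ of $D_\gamma(\cdot,\widehat P)$ at $R(t)$.

Modulo constants, this subdifferential is locally bounded and has a closed graph at positive probabilities. By compactness, the inequality remains true, uniformly in $t$, when $R(t)$ and $\dot R(t)$ are slightly perturbed. So for a fine enough subdivision $0=t_0<\dots<t_N=1$, every subgradient $\xi$ of $d(\cdot,\widehat P)$ at a point of the segment from $R(t_j)$ to $2R(t_{j+1})-R(t_j)$ satisfies
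$$\langle\xi,R(t_{j+1})-R(t_j)\rangle\le0.$$
If $R(t_j)$ is interior to the domain, Lemma 1 shows that $d(\cdot,\widehat P)\le d(R(t_j),\widehat P)$ on that segment. Its midpoint $R(t_{j+1})$ is then interior as well.

As $\varepsilon\to0$, the starting point $R(0)$ tends to $Q_{[\theta_0]}\times P'$, which is interior by Lemmas 2 and 3(a). So for small $\varepsilon$, induction and marginalization give
$$d(Q',P')\le d(R(1),\widehat P)\le d(R(0),\widehat P).$$
The right side tends to $d(Q_{[\theta_0]},P)\le d(Q,P)$, which proves (9). □

### 5.2. The main theorem

**Theorem 1.** *For non-trivial penalty models $d_1,d_2$, the following are equivalent:*

(a) *For every finite $\mathcal X$ and all positive $P_1,P_2\in\mathbb P(\mathcal X)$, the conjunction (4) is identically $\infty$ or equals $c+d_3(\cdot,P_3)$. The constant $c$, the penalty model $d_3$ and the positive probability $P_3$ may all depend on $\mathcal X,P_1,P_2$.*

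(b) *$d_1$ and $d_2$ are compatible.*

(c) *One of (C1), (C2), (C3) holds.*

*Proof.* Section 3 gives (c)⇒(a)⇒(b). Assume (b). By Propositions 2 and 3, there is a common $\gamma$ such that $d_i=\Phi_i\circ D_\gamma$ on positive pairs. By Lemma 3(a), $\Phi_i$ is left-continuous, is finite near $0$, and tends to $0$ there. The same lemma shows that it suffices to identify $d_i$ on positive pairs.

*Case 1: $\gamma=\pm\infty$.* Here $D_\gamma(Q_{[\theta]},P)=\theta D_\gamma(Q,P)$, so $\Phi_i$ is convex. Call $u\in(0,\overline D)$ *active* for $\Phi_i$ if $\Phi_i(u)<\infty$ and $\Phi_i(u')>\Phi_i(u)$ for all $u'>u$. If $\Phi_i$ takes a finite positive value, it has a whole interval of active points. Otherwise, by non-triviality, it is $0$ on some $[0,\delta_i]$ with $0<\delta_i<\overline D$ and $\infty$ beyond it, and $\delta_i$ is active. We shall prove that each $\Phi_i$ has only one active point. This gives (C1) for $\gamma=\infty$ and (C2) for $\gamma=-\infty$.

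Let $u$ be active for $\Phi_1$ and $v$ for $\Phi_2$. Put $m=1\pm u$ and $n=1\pm v$, with the sign of $\gamma$. On the space $\{a,b,a',b',z\}$ consider
$$P_1=(\varepsilon,\varepsilon,K\varepsilon,K\varepsilon,\cdot),\qquad P_2=(K\varepsilon,K\varepsilon,\varepsilon,\varepsilon,\cdot),\qquad Q=(m\varepsilon,m\varepsilon,n\varepsilon,n\varepsilon,\cdot),$$
with the remaining masses at $z$. Take $K>\max\{m,n\}$ if $\gamma=\infty$, and $0<K<\min\{m,n\}$ if $\gamma=-\infty$. For small $\varepsilon$, we have $D_\gamma(Q,P_1)=u$, attained exactly at $a$ and $b$, and $D_\gamma(Q,P_2)=v$, attained exactly at $a'$ and $b'$.

A small transfer of mass between $a$ and $a'$, in either direction, increases one of these two divergences and leaves the other unchanged. By convexity, $Q$ is the only minimizer of $F$ on this line. So the number $r$ of Definition 2 for the pair $a,a'$ equals $m/(m+n)$. If $\Phi_1$ had two active points, we could use the same $K$ and $\varepsilon$ for both, and would obtain two different values of $r$. The argument for $\Phi_2$ is symmetric.

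*Case 2: $\gamma\in\mathbb R$.* Let $Q,P$ be positive, with $D_\gamma(Q,P)=u>0$. The map $\theta\mapsto D_\gamma(Q_{[\theta]},P)$ is smooth near $1$, with derivative $\langle\psi_\gamma\circ s,Q-P\rangle>0$ at $1$. The map $\theta\mapsto d_i(Q_{[\theta]},P)$ is convex. Hence $\Phi_i$ has one-sided derivatives in $[0,\infty]$ wherever it is finite on $(0,\overline D)$. By the chain rule and Proposition 2,
$$c\,\psi_\gamma\circ s\text{ is a subgradient of }d_i(\cdot,P)\text{ at }Q\iff c\in A_i(u),\tag{10}$$
where $A_i(u)=[\Phi_i'(u-),\Phi_i'(u+)]\cap\mathbb R$, and $A_i(u)=\emptyset$ if $\Phi_i(u)=\infty$. By Lemma 3(c), we can fix $v_0>0$ and $c_2\in A_2(v_0)$ with $c_2>0$.

We claim that every $u_0\in(0,\overline D)$ has a neighbourhood $V$ such that $\bigcup_{u\in V}A_1(u)$ has at most one element. Choose positive pairs with $D_\gamma(Q_1,R_1)=u_0$ and $D_\gamma(Q_2,R_2)=v_0$. Add two points $a,a'$ to the product of their spaces, and define
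$$P_1=(1-3\varepsilon)\,R_1\times Q_2+\varepsilon\mathbf 1_a+2\varepsilon\mathbf 1_{a'},\qquad P_2=(1-3\varepsilon)\,Q_1\times R_2+2\varepsilon\mathbf 1_a+\varepsilon\mathbf 1_{a'}.$$
For $y\in[\frac12,2]$ and $R$ near $Q_1\times Q_2$, put
$$Q=(1-(1+y)\varepsilon)R+y\varepsilon\mathbf 1_a+\varepsilon\mathbf 1_{a'}.$$
As $\varepsilon\to0$, the maps $R\mapsto(D_\gamma(Q,P_1),D_\gamma(Q,P_2))$ converge in $C^1$, uniformly in $y$, to
$$R\mapsto\big(D_\gamma(R,R_1\times Q_2),\,D_\gamma(R,Q_1\times R_2)\big).$$
At $Q_1\times Q_2$ the limit takes the value $(u_0,v_0)$. Its differential there is onto, since the two gradients are non-constant functions of different coordinates. By the inverse function theorem, we can fix $\varepsilon>0$ and a neighbourhood $V$ of $u_0$ such that, for every $y\in[\frac12,2]$ and $u\in V$, some positive $R$ gives the value $(u,v_0)$.

If $c\in A_1(u)$, then (10) provides a subgradient $\xi$ of $F$ at the corresponding $Q$, with
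$$\xi(a)-\xi(a')=W(c,y):=c\big(\varphi_\gamma'(y)-\varphi_\gamma'(\tfrac12)\big)+c_2\,\varphi_\gamma'(y/2).$$
The function $W(c,\cdot)$ is strictly increasing. It has a zero $y(c)\in(\frac12,2]$, and $y(c)$ is strictly decreasing in $c\ge0$. Suppose that $c>c'$ both belong to $\bigcup_{u\in V}A_1(u)$, and take $y(c)<y<y'<y(c')$. Then $W(c,y)>0>W(c',y')$. Since $Q(a)/Q(a')=y$, Lemma 4 gives $y\ge y'$, a contradiction. This proves the claim.

Let $u^*=\sup\{u:\Phi_1(u)<\infty\}>0$. On $(0,u^*)$ the sets $A_1(u)$ are non-empty. By the claim, $\Phi_1$ has a locally constant derivative there, so $\Phi_1(u)=c_1u$. If $u^*<\overline D$, left-continuity gives $\Phi_1(u^*)=c_1u^*$ and $A_1(u^*)=[c_1,\infty)$, contrary to the claim. Hence $d_1=c_1D_\gamma$, with $c_1>0$ because $d_1$ is not vacuous. By symmetry $d_2$ is also a positive multiple of $D_\gamma$, and (C3) holds. □

The penalties in (C3) take finite positive values, so we obtain the characterization announced in the title.

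**Corollary 1.** *Let $\mathcal M_1,\mathcal M_2$ be non-trivial neighbourhood models. The set $\mathcal M_1(P_1)\cap\mathcal M_2(P_2)$ is empty or a neighbourhood, for all positive $P_1,P_2$ on every finite space, if and only if both models are PMMs or both are LV models.*

## 6. Approximation and risk sharing

### 6.1. Smallest outer approximations

The existence of a best outer approximation, which [15] singles out as an advantage of the PMM, turns out to be just as exceptional.

**Corollary 2.** *Let $\mathcal F$ be a family of neighbourhood models. Assume that, on every finite space, each credal set containing a positive probability has a smallest superset of the form $\mathcal M(P)$ with $\mathcal M\in\mathcal F$. Then the non-trivial members of $\mathcal F$ are all PMMs or all LV models. Conversely, each of these two families, together with the trivial models, has this property.*

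*Proof.* Let $\mathcal M_1,\mathcal M_2\in\mathcal F$ be non-trivial, and let $\mathcal K=\mathcal M_1(P_1)\cap\mathcal M_2(P_2)$ contain a positive probability. Its smallest superset in the family is contained in both sets, so it equals $\mathcal K$. Thus the two models are compatible, and Theorem 1 applies.

For the converse (see [17]), let $\underline P,\overline P$ be the lower and upper probabilities of a credal set $\mathcal K$ that contains a positive probability. In the first family, the smallest superset is $\{Q:Q(x)\le\overline P(\{x\})\ \forall x\}$. In the second, it is $\{Q:Q(x)\ge\underline P(\{x\})\ \forall x\}$ if all these bounds are positive, and the vacuous set otherwise. □

### 6.2. Representative beliefs

A *law-invariant convex risk measure* $\rho$ assigns a value $\rho^P(f)$ to a bounded loss $f$ on $[0,1]$ that depends only on the distribution of $f$ under the atomless belief $P$. It is convex, monotone and cash additive, with $\rho^P(0)=0$ [8]. Such functionals are Lipschitz for the supremum norm, so they are determined by their values on simple functions. By (3), they correspond bijectively to penalty models:

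- the trivial models give the expectation and the essential supremum;
- the PMM gives Expected Shortfall at level $\delta/(1+\delta)$ [18];
- the LV model gives $(1-\delta)E_P+\delta\operatorname{ess\,sup}$;
- the models $cD_\gamma$ give optimized certainty equivalents [2] with HARA utility, the order $\gamma=1$ being the entropic risk measure.

Two agents who share a loss optimally evaluate it by
$$(\rho_1^{P_1}\,\square\,\rho_2^{P_2})(f)=\inf_{g}\{\rho_1^{P_1}(g)+\rho_2^{P_2}(f-g)\}.$$

**Corollary 3.** *Let $\rho_1,\rho_2$ be law-invariant convex risk measures other than the expectation and the essential supremum. The following are equivalent:*

(a) *For all $P_1,P_2$ on $[0,1]$ with positive simple densities, $\rho_1^{P_1}\square\rho_2^{P_2}$ is identically $-\infty$, or is law invariant under some probability $P_3$ equivalent to Lebesgue measure.*

(b) *Both are Expected Shortfalls, or both are mixtures of the expectation and the essential supremum, or their penalties are multiples of the same $D_\gamma$ with $\gamma\in\mathbb R$.*

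*Proof.* Let $\mathcal X$ be a finite partition of $[0,1]$ into sets of positive measure, on each of which both densities are constant. Conditional expectation given $\mathcal X$ is the same under $P_1$ and $P_2$. By the proof of Lemma 2 and uniform approximation, it increases neither $\rho_1^{P_1}$ nor $\rho_2^{P_2}$. So for $\mathcal X$-measurable $f$, the infimum can be restricted to $\mathcal X$-measurable $g$. Since the conjugate of an infimal convolution is the sum of the conjugates [19, Thm. 16.4],
$$(\rho_1^{P_1}\square\rho_2^{P_2})(f)=\sup_{Q\in\mathbb P(\mathcal X)}\{\langle f,Q\rangle-F(Q)\},$$
where $F$ is the conjunction (4) on $\mathcal X$.

Assume (a). If the left side is finite, it equals $\rho_3^{P_3}-c$ for a constant $c$ and a law-invariant convex risk measure $\rho_3$. Taking conjugates on $\mathcal X$ gives $F=c+d_3(\cdot,P_3)$. Every pair of positive probabilities on a finite space arises in this way, so Theorem 1 gives (b).

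Assume (b). The formulas of Proposition 1 are preserved when $\mathcal X$ is refined. So the left side is either identically $-\infty$, or agrees on all simple functions with $\rho_3^{P_3}-c$, for a single $\rho_3$, a single $c$ and a single $P_3$ with a positive simple density. By uniform approximation, it then agrees with it on all bounded losses. □

## 7. Mixtures, disjunctions and products

We turn to the remaining operations studied in [15, Sect. 6]. For these it is enough to look at events. By (1), the upper probability of a neighbourhood model has the form
$$\max\{Q(A):Q\in\mathcal M(P)\}=h(P(A)),$$
where $h(0)=0$ and $t\le h(t)\le1$.

**Lemma 8.** *The function $h$ is non-decreasing and locally Lipschitz on $(0,1]$, and $h'(t)>0$ at each point of differentiability where $h(t)<1$. If $h$ is affine on $(0,1)$, the model is trivial or LV.*

*Proof.* Let $0<t<t'<1$. On a two-point space, apply (2) to a kernel that moves a fraction of the mass of one point to the other. The two directions give
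$$h(t)\ge\frac t{t'}\,h(t'),\qquad1-h(t')\le\frac{1-t'}{1-t}\,(1-h(t)).$$
Hence
$$\frac{1-h(t)}{1-t}\le\frac{h(t')-h(t)}{t'-t}\le\frac1t,$$
which, together with $h(t)\ge t$, proves the first assertion.

If $h$ is affine on $(0,1)$, then $h(t)=\delta+(1-\delta)t$ for some $\delta\in[0,1]$. The lower probabilities of the singletons give $\mathcal M(P)\subseteq\{Q\ge(1-\delta)P\}$. An element of $\mathcal M(P)$ that attains the upper probability of $x$ must be the vertex $(1-\delta)P+\delta\mathbf 1_x$ of this simplex. So the two sets coincide. □

We shall also use the following observation. Let $\overline P$ be the upper probability of a neighbourhood with centre $P_3$, and let $\widetilde P$ be the average of $P_3$ over a group of permutations. If the values $\overline P(\tau A)$ and $\overline P(\tau B)$ do not depend on the element $\tau$ of the group, then
$$\overline P(A)>\overline P(B)\ \Longrightarrow\ \widetilde P(A)>\widetilde P(B).\tag{11}$$
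Indeed, monotonicity of $h$ gives $P_3(\tau A)>P_3(\tau B)$ for every $\tau$. The same holds for lower probabilities.

**Theorem 2.** *Let $\mathcal M_1,\mathcal M_2$ be non-trivial neighbourhood models, and let $0<\lambda<1$.*

(a) *The mixture $\lambda\mathcal M_1(P_1)+(1-\lambda)\mathcal M_2(P_2)$ is a neighbourhood, for all positive $P_1,P_2$ on every finite space, if and only if both are LV models.*

(b) *For some positive $P_1,P_2$ on some finite space, the convex hull of $\mathcal M_1(P_1)\cup\mathcal M_2(P_2)$ is not a neighbourhood.*

*Proof.* The LV model is $(1-\delta)P+\delta\,\mathbb P(\mathcal X)$, which makes sufficiency in (a) immediate.

Now suppose that one of the two operations always gives a neighbourhood. The resulting upper probability is $H(P_1(A),P_2(A))$, where
$$H(t_1,t_2)=\lambda h_1(t_1)+(1-\lambda)h_2(t_2)\qquad\text{or}\qquad H(t_1,t_2)=\max\{h_1(t_1),h_2(t_2)\}.$$
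Fix $0<\varepsilon<\frac12$, and take a space made of two rows of $N$ points. Let $P_1$ and $P_2$ be uniform within each row, with row masses $(1-\varepsilon,\varepsilon)$ and $(\varepsilon,1-\varepsilon)$. An event containing fractions $k$ and $l$ of the two rows has
$$(t_1,t_2)=\big((1-\varepsilon)k+\varepsilon l,\ \varepsilon k+(1-\varepsilon)l\big).$$
Let $\Pi_\varepsilon$ be the image of $(0,1)^2$ under this invertible linear map.

Averaging the centre over the permutations within rows gives $\widetilde P(A)=w_Nk+(1-w_N)l$, with $w_N\in[0,1]$. Pass to a subsequence along which $w_N$ converges. By (11) and the continuity of $H$, there is a non-zero linear form $\ell$ such that $H(t)>H(t')$ implies $\ell(t)\ge\ell(t')$ on $\Pi_\varepsilon$. So every gradient of $H$ in $\Pi_\varepsilon$ is a multiple of $\ell$. Any two points of $(0,1)^2$ lie in a common $\Pi_\varepsilon$. Therefore all gradients of $H$ in $(0,1)^2$ are parallel.

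By Lemma 8 and non-triviality, each $h_i$ takes a value less than $1$ on $(0,1)$. For the mixture, fix $t_2$ with $h_2'(t_2)>0$. Parallelism forces $h_1'$ to be constant almost everywhere, so $h_1$ is affine on $(0,1)$ and $\mathcal M_1$ is an LV model. The same holds for $\mathcal M_2$.

For the disjunction, the regions $\{h_2(t_2)<h_1(t_1)<1\}$ and $\{h_1(t_1)<h_2(t_2)<1\}$ of $(0,1)^2$ are open and non-empty. By Lemma 8, they contain non-zero gradients along the two different coordinate axes, a contradiction. □

**Remark 1.** Part (a) does not contradict the mixture formula for PMMs in [15, Sect. 6.1]. That formula assumes that no zero lower probabilities occur, which for a fixed $\delta$ fails on every sufficiently large space. ♦

Finally, call a credal set on $\mathcal X_1\times\mathcal X_2$ a *factorizing product* of two credal sets if its upper and lower probabilities of every rectangle $A\times B$ are the products of the corresponding values for $A$ and $B$. The strong product and the epistemic independent product have this property [5].

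**Theorem 3.** *Let $\mathcal M_1,\mathcal M_2$ be neighbourhood models. Assume that, for all positive $P_1,P_2$ on finite spaces, some factorizing product of $\mathcal M_1(P_1)$ and $\mathcal M_2(P_2)$ is a neighbourhood. Then both models are precise or both are vacuous.*

*Proof.* Let $P_1$ and $P_2$ be uniform on $N$ points, and average over separate permutations of the two coordinates. Then $\widetilde P$ is uniform. By (11), rectangles of the same size have the same upper probability and the same lower probability.

Since $N$ is arbitrary, $h_1(t)h_2(t')=h_1(tt')=h_2(tt')$ for all rational $t,t'\in(0,1]$. By continuity, $h_1(t)=h_2(t)=t^p$ on $(0,1]$ for some $p\in[0,1]$. The same identity for lower probabilities gives
$$1-(1-t^2)^p=\big(1-(1-t)^p\big)^2\qquad(0<t<1).$$
Dividing by $t^2$ and letting $t\to0$ gives $p=p^2$. By the proof of Lemma 8, both models are precise if $p=1$ and vacuous if $p=0$. □

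## 8. Conclusions

Among the non-trivial neighbourhood models that commute with marginalization, the closure properties on all finite spaces are as follows:

| | Conjunction | Smallest outer approximation | Mixture | Disjunction | Factorizing product |
|---|---|---|---|---|---|
| PMMs | yes | yes | no | no | no |
| LV models | yes | yes | yes | no | no |
| Any family containing another model | no | no | no | no | no |

Here the trivial models are adjoined where needed, and outer approximations refer to credal sets that contain a positive probability. The good behaviour of the PMM found in [15] is thus shared with exactly one other family, and its failures under disjunction and products cannot be repaired by changing the model. Allowing graded penalties connects the two solutions. The combined centre is always a normalized weighted power mean of the original ones, with the minimum for the PMM at one end of the scale and the maximum for the LV model at the other.

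Two questions remain open. Our proofs use spaces of unbounded cardinality, and we do not know whether closure on spaces of some fixed size already forces the conclusion of Theorem 1. Two points are not enough, since every function that attains its minimum on a two-point simplex has stable odds. We have also relied throughout on convexity, and it would be interesting to have a classification that covers non-convex functionals such as the quantiles studied in [7, 10].

## References

[1] S. Amari. Integration of stochastic models by minimizing α-divergence. *Neural Computation*, 19(10):2780–2796, 2007.

[2] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 17(3):449–476, 2007.

[3] C. Blier-Wong, J.-G. Lauzier, and Z. Van Oosten. An axiomatic foundation for optimized certainty equivalents. arXiv:2611.22119, 2026.

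[4] C. Corsato, R. Pelessoni, and P. Vicig. Nearly-Linear uncertainty measures. *International Journal of Approximate Reasoning*, 114:1–28, 2019.

[5] I. Couso, S. Moral, and P. Walley. A survey of concepts of independence for imprecise probabilities. *Risk Decision and Policy*, 5:165–181, 2000.

[6] S. Destercke, I. Montes, and E. Miranda. Processing multiple distortion models: a comparative study. *Proceedings of Machine Learning Research*, 147:122–131, 2021.

[7] P. Embrechts, H. Liu, T. Mao, and R. Wang. Quantile-based risk sharing with heterogeneous beliefs. *Mathematical Programming*, 181:319–347, 2020.

[8] H. Föllmer and A. Schied. *Stochastic Finance*. De Gruyter, 4th edition, 2016.

[9] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[10] P. Liu, T. Mao, and R. Wang. Quantiles under ambiguity and risk sharing. arXiv:2412.19546, 2024.

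[11] D. Lacker. Law invariant risk measures and information divergences. *Dependence Modeling*, 6:228–258, 2018.

[12] F.-B. Liebrich. Risk sharing under heterogeneous beliefs without convexity. *Finance and Stochastics*, 28:999–1033, 2024.

[13] F. Maccheroni, M. Marinacci, and A. Rustichini. Ambiguity aversion, robustness, and the variational representation of preferences. *Econometrica*, 74(6):1447–1498, 2006.

[14] E. Miranda, R. Pelessoni, and P. Vicig. Evaluating uncertainty with Vertical Barrier Models. *International Journal of Approximate Reasoning*, 167:109132, 2024.

[15] I. Montes, E. Miranda, and S. Destercke. Pari-mutuel probabilities as an uncertainty model. *Information Sciences*, 481:550–573, 2019.

[16] I. Montes, E. Miranda, and S. Destercke. Unifying neighbourhood and distortion models, parts I and II. *International Journal of General Systems*, 49(6), 2020.

[17] I. Montes, E. Miranda, and P. Vicig. 2-monotone outer approximations of coherent lower probabilities. *International Journal of Approximate Reasoning*, 101:181–205, 2018.

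[18] R. Pelessoni, P. Vicig, and M. Zaffalon. Inference and risk measurement with the pari-mutuel model. *International Journal of Approximate Reasoning*, 51(9):1145–1158, 2010.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[20] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[21] R. Wang and R. Zitikis. An axiomatic foundation for the Expected Shortfall. *Management Science*, 67(3):1413–1429, 2021.

[22] L. Wasserman. Invariance properties of density ratio priors. *The Annals of Statistics*, 20(4):2177–2182, 1992.

[23] R. Wilson. The theory of syndicates. *Econometrica*, 36(1):119–132, 1968.
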